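\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\mathfrak{R}}

\title{Transfer Learning for Quantum Classifiers: A Short Proof of the Information-Theoretic Excess Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum classifier for classical data can be trained in two stages: its embedding is fitted to a source task, and its measurement to a target task. Jose and Simeone bounded the excess risk of this procedure in terms of task dissimilarity, Rademacher complexities and R\'enyi mutual information. This paper gives a short, self-contained proof of their theorem. One induction over the samples, based on midpoint convexity, does the work of both symmetrization and concentration, and the mutual information enters through a scalar inequality. The proof needs no second sample, no union bound and no operator convexity. It uses the original hypotheses and yields smaller constants.
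\end{abstract}

\section{Introduction}
In quantum machine learning, a classical input $x$ is often classified by preparing a state $\rho_\theta(x)$ with a parametric circuit and then measuring it \cite{schuld,helstrom}. When labelled examples for the task of interest are scarce, the parameter $\theta$ can be learned on a related source task, leaving only the measurement to be fitted to the target task \cite{mari}.

Reference \cite{banchi} treats a fixed embedding, and controls the excess risk by the $2$-R\'enyi mutual information (MI) between the input and the state. Jose and Simeone \cite[Thm.~4.2]{jose} extend this guarantee to a pre-trained embedding. They reduce the excess risk to three two-sided uniform deviations, apply the Rademacher generalization theorem \cite[Ch.~26]{shalev} to each, and take a union bound. That theorem itself requires two separate arguments, McDiarmid's inequality \cite{mcdiarmid} and symmetrization with a second, ``ghost'' sample. The MI estimate is imported from \cite{banchi}, where it rests on a matrix form of Jensen's inequality.

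In this paper, we prove the theorem of Jose and Simeone without invoking any of these results. The starting point is that a centered vector $\E V-V$ is the midpoint of $2\E V$ and $-2V$. For a convex function, this produces a random sign without a second copy of $V$. The observation can be used at the moment a sample is integrated out of an exponential moment, so that a single induction leads from the excess risk to the Rademacher complexity. The two training stages are joined by multiplying their moment bounds, and the MI estimate reduces to $\E Y\le\sqrt{\E Y^2}$ for real $Y$.

The contribution is this proof, which is given in full in Appendices~\ref{app:single}--\ref{app:renyi}. It also halves the target complexity term of \cite{jose}, removes one source term, and merges the two confidence terms.

As for related work, we know of no other published proof of the transfer theorem. The survey \cite[App.~B]{survey} rederives the MI estimate using operator Khintchine inequalities and the operator square root, and recent accounts of the Rademacher bound, such as \cite{bandeira}, keep concentration and symmetrization separate. Several of our ingredients are classical. The base case of the induction contains Hoeffding's lemma \cite{hoeffding} with its usual proof \cite[Lemma~2.2]{blm}. Integrating out one variable at a time is the mechanism behind \cite{mcdiarmid}, and Meir and Zhang \cite{meir} apply it to exponential moments of suprema. Sums symmetrized one term at a time appear in online learning \cite{rakhlin}. Subtracting the loss of a fixed competitor is also standard \cite{bartlett}, and the textbook tools applied to such differences would give our constants as well. The notion of dissimilarity is that of \cite{jose}, which builds on \cite{tripuraneni}.

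Sec.~\ref{sec:problem} sets up the learning problem, and Sec.~\ref{sec:similarity} recalls how tasks are compared. The bounds are stated in Sec.~\ref{sec:bound} and examined on an example in Sec.~\ref{sec:example}.

\section{Problem Formulation}\label{sec:problem}
This section recalls the setting of \cite{jose}, first for one embedding and then for two-stage training.

\subsection{Classification with a Given Embedding}
An example is a pair $(c,x)$, with label $c\in\{0,1\}$ and input $x$ in a finite set. For each $\theta$ in an arbitrary set $\Theta$, the \emph{embedding} assigns to $x$ a density matrix $\rho_\theta(x)$ on a finite-dimensional Hilbert space. Let $\cM$ be the set of binary \emph{measurements}, i.e., pairs $M=(M_0,M_1)$ of positive semidefinite matrices with $M_0+M_1=I$. The loss is the error probability
\begin{equation}
\ell_{\theta,M}(c,x)=1-\Tr(M_c\rho_\theta(x))\in[0,1].
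\end{equation}

There are a source task $\cS$ and a target task $\cT$. Task $\cA\in\{\cS,\cT\}$ has a distribution $p^{\cA}(c,x)$ and a data set $\cD^{\cA}$ of $N^{\cA}\ge1$ i.i.d.\ examples $(c_j,x_j)$ drawn from it. The two data sets are independent. The \emph{expected risk} and the \emph{training loss} are
\begin{align}
\cR^{\cA}_{\theta,M}&=\E_{p^{\cA}}[\ell_{\theta,M}(c,x)],\\
\widehat{\cR}^{\cA}_{\theta,M}&=\frac1{N^{\cA}}\sum_{j=1}^{N^{\cA}}\ell_{\theta,M}(c_j,x_j).
\end{align}
We put $\cR^{\cA}_\theta=\min_{M\in\cM}\cR^{\cA}_{\theta,M}$, and let $\widehat M^{\cA}_\theta$ be a minimizer of $\widehat{\cR}^{\cA}_{\theta,M}$ over $\cM$.

\subsection{Classification with a Pre-Trained Embedding}
Pre-training uses $\cD^{\cS}$ alone to select a pair $(\hat\theta,\widehat M^{\cS}_{\hat\theta})$ that minimizes the source training loss over $\Theta\times\cM$. Training keeps $\hat\theta$ and replaces the measurement by $\widehat M^{\cT}_{\hat\theta}$. The quantity to be bounded is the \emph{transfer excess risk}
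\begin{equation}\label{eq:transfer}
\Delta\cR^{\cS\to\cT}=\cR^{\cT}_{\hat\theta,\widehat M^{\cT}_{\hat\theta}}-\min_{\theta\in\Theta}\cR^{\cT}_\theta .
\end{equation}
As in \cite{jose}, minima over $\Theta$ are taken to be attained. Ties may be broken by any fixed rule. All random variables below take finitely many values, so every expectation is a finite sum. The symbol $\log$ denotes the natural logarithm.

\section{On the Dissimilarity of the Two Tasks}\label{sec:similarity}
Tasks are compared through the suboptimality
\begin{equation}
d^{\cA}(\theta)=\cR^{\cA}_\theta-\min_{\theta'\in\Theta}\cR^{\cA}_{\theta'}
\end{equation}
of an embedding, which is written $d^{\cA}(\theta,\theta^{\cA}_*)$ in \cite{jose}.

\begin{definition}[{\cite[Def.~3.2]{jose}}]
A constant $D^{ST}$ is a \emph{dissimilarity} for the two tasks if
\begin{equation}\label{eq:D}
d^{\cT}(\theta)\le d^{\cS}(\theta)+D^{ST}\quad\text{for every }\theta\in\Theta .
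\end{equation}
\end{definition}

The main theorem uses only \eqref{eq:D}. For completeness, we also give a short derivation of the two explicit choices found by Jose and Simeone. Here $\TV$ is the total variation distance, and $p^{\cA}_c$ is the distribution of the label.

\begin{theorem}[{\cite[Thm.~3.1]{jose}}]\label{thm:D}
Both
\begin{align*}
D^{ST}_{\mathrm{trace}}&=2\sup_{\theta\in\Theta}|\cR^{\cS}_\theta-\cR^{\cT}_\theta|\quad\text{and}\\
D^{ST}_{\TV}&=2\TV(p^{\cT}_c,p^{\cS}_c)+2\E_{p^{\cS}_c}\bigl[\TV(p^{\cT}(\cdot|c),p^{\cS}(\cdot|c))\bigr]
\end{align*}
are dissimilarities, and $D^{ST}_{\mathrm{trace}}\le D^{ST}_{\TV}$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:D}.
\end{IEEEproof}

\section{Information-Theoretic Bounds on the Excess Risk}\label{sec:bound}
This section states a bound for one training stage and then the transfer theorem. Two measures of complexity are involved. The first is the \emph{$2$-R\'enyi MI} \cite{banchi},
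\begin{equation}\label{eq:MI}
I_2^{\cA}(X;R_\theta)=2\log_2\Tr\sqrt{\textstyle\sum_x p^{\cA}(x)\rho_\theta(x)^2}.
\end{equation}
The second is the \emph{Rademacher complexity} of a nonempty set $\cH\subseteq\Theta\times\cM$ of classifiers $h=(\theta,M)$,
\begin{equation}\label{eq:rad}
\Rad^{\cA}(\cH)=\E\biggl[\sup_{h\in\cH}\frac{1}{\sqrt{N^{\cA}}}\sum_{j=1}^{N^{\cA}}\sigma_j\ell_h(c_j,x_j)\biggr].
\end{equation}
Throughout, the $\sigma_j$ are independent uniform signs, independent of everything else. The quantity \eqref{eq:rad} is nonnegative, since the sum has mean zero for each fixed $h$. The two complexities used in \cite{jose} are
\begin{equation*}
\Rad^{\cA}_{\Theta,\cM}=\Rad^{\cA}(\Theta\times\cM),\quad
\Rad^{\cA}_{\cM}=\sup_{\theta\in\Theta}\Rad^{\cA}(\{\theta\}\times\cM).
\end{equation*}
The following estimate is due to Banchi, Pereira and Pirandola \cite{banchi}.

\begin{lemma}\label{lem:renyi}
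For each task $\cA$ and each $\theta\in\Theta$,
\begin{equation}
\Rad^{\cA}(\{\theta\}\times\cM)\le\tfrac12\sqrt{2^{I_2^{\cA}(X;R_\theta)}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:renyi}.
\end{IEEEproof}

\subsection{Upper Bound for a Single Task}
\begin{theorem}\label{thm:single}
Fix a task $\cA$, a set $\cH\subseteq\Theta\times\cM$ and an element $h_*\in\cH$. If $\hat h$ minimizes $\widehat{\cR}^{\cA}_h$ over $\cH$, then, for every $\lambda>0$,
\begin{equation}\label{eq:single}
\log\E\, e^{\lambda(\cR^{\cA}_{\hat h}-\cR^{\cA}_{h_*})}\le\frac{2\lambda\,\Rad^{\cA}(\cH)}{\sqrt{N^{\cA}}}+\frac{\lambda^2}{2N^{\cA}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:single}.
\end{IEEEproof}

The choice $\cH=\Theta\times\cM$ describes pre-training, and also learning the target task with no source data. The choice $\cH=\{\theta\}\times\cM$ describes the training of the measurement.

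\subsection{Upper Bound for Transfer Learning}
\begin{theorem}\label{thm:main}
Let $D^{ST}$ satisfy \eqref{eq:D}, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $(\cD^{\cS},\cD^{\cT})$,
\begin{align}
\Delta\cR^{\cS\to\cT}
&\le D^{ST}+\frac{2\Rad^{\cT}_{\cM}}{\sqrt{N^{\cT}}}+\frac{2\Rad^{\cS}_{\Theta,\cM}}{\sqrt{N^{\cS}}}\nonumber\\
&\quad+\sqrt{2\Bigl(\frac1{N^{\cT}}+\frac1{N^{\cS}}\Bigr)\log\frac1\delta},\label{eq:main}
\end{align}
and in particular
\begin{align}
\Delta\cR^{\cS\to\cT}
&\le\frac{4\Rad^{\cT}_{\cM}}{\sqrt{N^{\cT}}}+\sqrt{\frac2{N^{\cT}}\log\frac3\delta}+D^{ST}\nonumber\\
&\quad+\frac{2(\Rad^{\cS}_{\Theta,\cM}+\Rad^{\cS}_{\cM})}{\sqrt{N^{\cS}}}+\sqrt{\frac2{N^{\cS}}\log\frac3\delta}.\label{eq:JS}
\end{align}
Moreover, for $\cA\in\{\cS,\cT\}$,
\begin{equation}\label{eq:JS2}
\Rad^{\cA}_{\cM}\le\tfrac12\sqrt{\sup_{\theta\in\Theta}2^{I_2^{\cA}(X;R_\theta)}} .
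\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

Inequalities \eqref{eq:JS} and \eqref{eq:JS2} are exactly the conclusion of \cite[Thm.~4.2]{jose}. In the stronger form \eqref{eq:main}, each stage is charged once, for the complexity of the set over which it optimizes.

\section{Example and Discussion}\label{sec:example}
We examine the two complexity terms of \eqref{eq:main} on an example, which plays no part in the proofs. In both tasks, let $x$ be uniform on $\{1,\dots,m\}$ and let $c=0$. We may then take $D^{ST}=0$.

First let $\Theta$ contain only the embedding $\rho(x)=|x\rangle\langle x|$ into orthonormal states. The optimal risk is zero. Taking $M_0$ to be the projector onto the observed target states gives zero training loss, but expected risk at least $1-N^{\cT}/m$. On the other side, $2\Rad^{\cT}_{\cM}\le\sqrt{N^{\cT}}$ because $\sigma_j\ell_h\le(1+\sigma_j)/2$, and $2\Rad^{\cS}_{\Theta,\cM}\le\sqrt m$ by Lemma~\ref{lem:renyi}. Fix $\delta$, set $m=(N^{\cT})^2$ and $N^{\cS}=m^2$, and let $N^{\cT}\to\infty$. The left side of \eqref{eq:main} tends to $1$. On the right, the target complexity term is at most $1$ and all other terms tend to $0$. Hence, when ties may be broken arbitrarily, the coefficient $2$ of $\Rad^{\cT}_{\cM}$ cannot be lowered.

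Next consider the joint complexity. A separate statement, \cite[Lemma~4.1]{jose}, bounds it by the Hilbert space dimension for circuits that alternate trainable and encoding gates. The transfer theorem does not depend on that statement, which fails in the generality claimed. To see this, take one qubit, $\theta\in\{0,1\}^{m+1}$, and the circuit
\begin{equation*}
U(\theta,x)=\mathsf Z^{\theta_0}S_0(x)\,\mathsf Z^{\theta_1}S_1(x)\cdots\mathsf Z^{\theta_m}S_m(x).
\end{equation*}
Here $\mathsf Z$ is the Pauli gate, and $S_l(x)$ is the Hadamard gate for $l\in\{x-1,x\}$ and the identity otherwise. Then $U(\theta,x)|0\rangle=\pm|\theta_x\rangle$, so the computational basis measurement has loss $\theta_x$. With $N$ samples and $m=N^2$, the inputs are distinct with probability at least $1/2$. Choose $\theta_{x_j}=(1+\sigma_j)/2$ on that event and $\theta=0$ otherwise. This gives $\Rad^{\cA}_{\Theta,\cM}\ge\sqrt N/4$, which exceeds the dimension $2$ once $N>64$. A useful estimate of this term must therefore take the circuit or the inputs into account.

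\appendices

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
The theorem is an instance of the following inequality.

\begin{lemma}\label{lem:replace}
Let $V_1,\dots,V_N$ be independent random vectors, each taking finitely many values in the unit ball of a real normed space. For every convex $L$-Lipschitz real function $F$ on that space,
\begin{equation*}
\log\E\,e^{F(\sum_j(\E V_j-V_j))}\le\E F\Bigl(2\sum_j\sigma_jV_j\Bigr)+\frac{NL^2}{2}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $N=1$, and drop the index. The variable $Y=F(\E V-V)-F(\E V)$ satisfies $|Y|\le L$. The function $\varphi(t)=\log\E e^{tY}$ has $\varphi(0)=0$, $\varphi'(0)=\E Y$ and $\varphi''(t)\le\E[Y^2e^{tY}]/\E[e^{tY}]\le L^2$. Hence $\varphi(1)\le\E Y+L^2/2$, which is the first step in
\begin{align*}
\log\E\, e^{F(\E V-V)}-\tfrac12L^2
&\le\E F(\E V-V)\\
&\stackrel{(a)}{\le}\tfrac12F(2\E V)+\tfrac12\E F(-2V)\\
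&\stackrel{(b)}{\le}\E F(2\sigma V).
\end{align*}
Step $(a)$ is midpoint convexity, and step $(b)$ is Jensen's inequality $F(2\E V)\le\E F(2V)$.

For $N>1$, put $A=\sum_{j<N}(\E V_j-V_j)$ and $G(a)=\E F(a+2\sigma_NV_N)$. As an average of translates of $F$, the function $G$ is convex and $L$-Lipschitz. Apply the one-vector case to $F(A+\cdot)$ conditionally on $A$, and then the induction hypothesis to $G$:
\begin{align*}
\log\E\,e^{F(A+\E V_N-V_N)}
&\le\log\E\,e^{G(A)}+\tfrac12L^2\\
&\le\E G\Bigl(2\sum_{j<N}\sigma_jV_j\Bigr)+\tfrac12NL^2 .
\end{align*}
By the definition of $G$, this is the claim.
\end{IEEEproof}

To deduce the theorem, omit the superscript $\cA$. In the space of bounded real functions on $\cH$ with the supremum norm, take
\begin{align*}
V_j(h)&=\ell_h(c_j,x_j)-\ell_{h_*}(c_j,x_j),\\
F(u)&=\frac{\lambda}{N}\sup_{h\in\cH}u(h).
\end{align*}
Then $\|V_j\|\le1$, and $F$ is convex and $(\lambda/N)$-Lipschitz. The vector $\E V_j$ is the function $h\mapsto\cR_h-\cR_{h_*}$. Also $\sum_jV_j(\hat h)\le0$, because $\hat h$ minimizes the training loss. Evaluating at $\hat h$ therefore gives
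\begin{equation*}
\lambda(\cR_{\hat h}-\cR_{h_*})\le F\Bigl(\sum_j(\E V_j-V_j)\Bigr).
\end{equation*}
The sum $\sum_j\sigma_j\ell_{h_*}(c_j,x_j)$ does not depend on $h$ and has mean zero, so $\E F(2\sum_j\sigma_jV_j)=2\lambda\Rad(\cH)/\sqrt N$. Lemma~\ref{lem:replace} with $L=\lambda/N$ now gives \eqref{eq:single}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The excess risks of the two stages are
\begin{equation*}
W^{\cS}=\cR^{\cS}_{\hat\theta,\widehat M^{\cS}_{\hat\theta}}-\min_\theta\cR^{\cS}_\theta,\qquad
W^{\cT}=\cR^{\cT}_{\hat\theta,\widehat M^{\cT}_{\hat\theta}}-\cR^{\cT}_{\hat\theta}.
\end{equation*}
Since $\cR^{\cS}_{\hat\theta}$ is a minimum over measurements, $d^{\cS}(\hat\theta)\le W^{\cS}$. Thus \eqref{eq:transfer} and \eqref{eq:D} give
\begin{equation}\label{eq:split}
\Delta\cR^{\cS\to\cT}=W^{\cT}+d^{\cT}(\hat\theta)\le W^{\cT}+W^{\cS}+D^{ST}.
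\end{equation}

Given $\cD^{\cS}$, the parameter $\hat\theta$ is fixed and $\cD^{\cT}$ keeps its distribution. So Theorem~\ref{thm:single} applies conditionally to $W^{\cT}$ with the set $\{\hat\theta\}\times\cM$, whose complexity is at most $\Rad^{\cT}_{\cM}$. It applies to $W^{\cS}$ with the set $\Theta\times\cM$. In each case we take $h_*$ to minimize the expected risk over the set. Consequently,
\begin{equation*}
\E\,e^{\lambda(W^{\cS}+W^{\cT})}
=\E\bigl[e^{\lambda W^{\cS}}\E[e^{\lambda W^{\cT}}|\cD^{\cS}]\bigr]
\le e^{\lambda r+\lambda^2v/2},
\end{equation*}
where
\begin{equation*}
r=\frac{2\Rad^{\cT}_{\cM}}{\sqrt{N^{\cT}}}+\frac{2\Rad^{\cS}_{\Theta,\cM}}{\sqrt{N^{\cS}}},\qquad
v=\frac1{N^{\cT}}+\frac1{N^{\cS}}.
\end{equation*}
With $t=\sqrt{2v\log(1/\delta)}$ and $\lambda=t/v$, Markov's inequality yields
\begin{equation*}
\Pr[W^{\cS}+W^{\cT}>r+t]\le e^{-t^2/(2v)}=\delta .
\end{equation*}
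Together with \eqref{eq:split}, this proves \eqref{eq:main}. Inequality \eqref{eq:JS} follows because $\sqrt{a+b}\le\sqrt a+\sqrt b$ and the complexities are nonnegative. Inequality \eqref{eq:JS2} is Lemma~\ref{lem:renyi} after taking the supremum over $\theta$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:renyi}}\label{app:renyi}
Omit the superscript $\cA$, and define the Hermitian matrices
\begin{equation*}
O=M_1-M_0,\qquad B=\frac1{\sqrt N}\sum_j\sigma_j(-1)^{c_j}\rho_\theta(x_j).
\end{equation*}
Since $\ell_{\theta,M}(c,x)=\frac12+\frac12(-1)^c\Tr(O\rho_\theta(x))$ and the signs have mean zero,
\begin{equation*}
2\Rad(\{\theta\}\times\cM)=\E\sup_{M\in\cM}\Tr(OB).
\end{equation*}
The cross terms of $B^2$ also have mean zero, so $\E B^2$ equals $K=\sum_xp(x)\rho_\theta(x)^2$. Let $(e_i)$ be an orthonormal eigenbasis of the deterministic matrix $K$. As $O$ has operator norm at most $1$, we have $\Tr(OB)=\sum_i\langle e_i,OBe_i\rangle\le\sum_i\|Be_i\|$ for every $M$. Therefore
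\begin{align*}
2\Rad(\{\theta\}\times\cM)&\le\sum_i\sqrt{\E\|Be_i\|^2}\\
&=\sum_i\sqrt{\langle e_i,Ke_i\rangle}=\Tr\sqrt K ,
\end{align*}
which is $\sqrt{2^{I_2(X;R_\theta)}}$ by \eqref{eq:MI}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:D}}\label{app:D}
If two functions differ by at most $\epsilon$ everywhere, so do their minima. With $\epsilon=\sup_\theta|\cR^{\cS}_\theta-\cR^{\cT}_\theta|$, this gives $d^{\cT}(\theta)\le d^{\cS}(\theta)+2\epsilon$. Hence $D^{ST}_{\mathrm{trace}}=2\epsilon$ is a dissimilarity.

The loss lies in $[0,1]$, so $|\cR^{\cS}_{\theta,M}-\cR^{\cT}_{\theta,M}|\le\TV(p^{\cS},p^{\cT})$ for all $\theta$ and $M$. The same remark about minima, now over $M$, gives $\epsilon\le\TV(p^{\cS},p^{\cT})$. The triangle inequality through the distribution $p^{\cS}_c(c)\,p^{\cT}(x|c)$ gives $2\TV(p^{\cS},p^{\cT})\le D^{ST}_{\TV}$. Thus $D^{ST}_{\mathrm{trace}}\le D^{ST}_{\TV}$, and the larger constant also satisfies \eqref{eq:D}.\hfill$\blacksquare$

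\end{document}
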